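# Robust Super-Level Set Estimation Explores at the Optimal Rate on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RMILE algorithm of Zanette, Zhang and Kochenderfer searches for the region where an expensive, noisy function exceeds a threshold. Its known guarantee is qualitative: every point of a finite grid is sampled infinitely often, even under a wrong prior. We determine how fast the unmodified algorithm explores, and we remove the grid. Whenever some design can drive the largest posterior variance to zero, RMILE does so within a factor $2+o(1)$ of the best design of the same size, for every sequence of observations. The factor is $1+o(1)$ for finite grids, squared exponential kernels, and Matérn kernels on boxes, where we find the exact asymptotics. The main tool is a finite-sample inequality for maximum-variance queries that avoids the logarithmic loss of information-gain bounds. We also show that, under random noise, exploration does not need the threshold shift on which the original proof depends.

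## 1 Introduction

An engineer who certifies a system needs to know which operating conditions keep a performance measure $f$ above a level $t$. When measurements are noisy and expensive, it is common to model $f$ by a Gaussian process (GP), choose the measurements sequentially, and report

$$\{x\in\Omega : P_{GP}(f(x)>t)>\delta\}.$$

Zanette, Zhang and Kochenderfer [1] proposed RMILE for this task. It scores a query by the larger of two terms: the expected growth of the reported set, and a multiple of the posterior standard deviation. Their main result (Lemmas 4 and 5 of [1]) says that RMILE samples each point of a finite grid infinitely often. It needs no assumption on the observations. However, it gives no rate, its proof uses the finiteness of the grid, and it requires shifting the threshold by some $\epsilon>0$.

We address all three points. Let $v_n$ be the largest posterior variance after $n$ queries, and let $v_n^*$ be the smallest value that any design of size $n$ can achieve.

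- On a general domain and for arbitrary observations, RMILE satisfies $v_n\le 13v_n^*$ after an explicit number of steps, and $v_n\le(2+o(1))v_n^*$ (Theorem 2).
- For finite grids and the standard kernels, $v_n/v_n^*\to1$ (Theorem 3). For the squared exponential kernel used in [1], in dimension $p$ and with model noise variance $\sigma_e^2$,
$$v_n\sim v_n^*\sim\frac{\sigma_e^2}{p!\,n}\Big(\frac{\log n}{\log\log n}\Big)^p .$$
- With $\epsilon=0$, we still have $v_n\to0$ almost surely, for a wide class of noise laws and any $f$ at bounded distance from the prior mean (Theorem 4).
- For functions in the Hilbert space of the kernel, the reported set has the minimax pointwise resolution, up to a constant factor (Theorem 5).

**Related work.** Finite-time guarantees are available for several confidence-bound methods of level set estimation [2–5]. They are usually expressed through the maximum information gain $\Gamma_n$ of Srinivas et al. [6]. For example, the randomized straddle has expected loss $O(\sqrt{\Gamma_n/n})$ when $f$ is drawn from the prior [5]. Mason et al. [7] give bounds that adapt to the gaps $|f(x)-t|$, which is a different goal from uniform exploration. Among look-ahead rules, descendants of RMILE have been analyzed on finite sets under the GP model [8, 9]. Stepwise uncertainty reduction is consistent for almost every draw from the prior [10]. None of these results gives a rate for RMILE under arbitrary observations.

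The closest quantitative results concern uncertainty sampling, which always queries a point of largest variance. The best general bound we know is $v_n=O(\Gamma_n/n)$ [6, 11], whose dependence on the noise level is refined in [12]. Theorem 3 implies that this bound loses at least a factor of order $\log n$ for finite grids and squared exponential kernels, however well $\Gamma_n$ is estimated. For Matérn kernels, we remove the logarithmic factor in the estimate of [13] and find the leading constant.

In finite-dimensional regression, uncertainty sampling is Wynn's algorithm [14], which converges to the Kiefer–Wolfowitz optimum [15]. Madan et al. [16] give finite-sample bounds for its determinant. Without noise, greedy selection has been compared with Kolmogorov widths [17, 18]. Theorem 1 is a counterpart of these results for noisy observations and arbitrary kernels. To our knowledge it is new even for plain uncertainty sampling.

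Section 2 fixes the setting. Section 3 studies maximum-variance queries, and Section 4 derives the results on RMILE. Section 5 gives examples that limit further improvement, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

The domain $\Omega$ carries a finite nonzero measure, and $|U|$ denotes the measure of $U\subseteq\Omega$. A finite grid with counting measure gives the setting of [1]. The GP is only a computational device: unless stated otherwise, the observations $y_1,y_2,\dots$ are arbitrary real numbers.

### 2.1 Gaussian processes

The algorithm uses a measurable prior mean $\mu_0$, a noise variance $\sigma_e^2>0$, and a kernel $k_0(x,x')=\langle\phi(x),\phi(x')\rangle$. Here $\phi$ is a measurable map into a separable real Hilbert space $\mathcal H$, and $\bar\sigma^2=\sup_x k_0(x,x)\in(0,\infty)$.

A *design* of size $N$ is a measure $\xi$ on $\Omega$ of total mass $N$. Put

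$$A_\xi=\sigma_e^{-2}\int\phi\otimes\phi\,d\xi,\qquad k_\xi(x,x')=\langle\phi(x),(\mathrm{Id}+A_\xi)^{-1}\phi(x')\rangle,\qquad \sigma_\xi^2(x)=k_\xi(x,x).$$

If $\xi$ puts unit mass on each query $x_1,\dots,x_n$, we write $A_n$, $k_n$ and $\sigma_n^2$. The last two are the usual posterior covariance and variance [19]. The posterior mean is

$$\mu_n(x)=\mu_0(x)+\sigma_e^{-2}\sum_{i\le n}k_n(x,x_i)\,(y_i-\mu_0(x_i)).\tag{1}$$

### 2.2 Framework for super-level set estimation

Let $\Phi$ be the standard normal distribution function, let $\delta\in[1/2,1)$, and put $\beta=\Phi^{-1}(\delta)$. Define

$$I_n^\epsilon=\{x:\mu_n(x)-\beta\sigma_n(x)>t-\epsilon\}.$$

The reported set is $I_n=I_n^0$. Given $\gamma>0$ and $\epsilon\ge0$, RMILE chooses $x_{n+1}$ to maximize

$$E_n(x)=\max\big\{\mathbb E_{y^+}|I_{n+1}|-|I_n^\epsilon|,\ \gamma\sigma_n(x)\big\}.\tag{2}$$

The expectation is over a hypothetical observation $y^+\sim\mathcal N(\mu_n(x),\sigma_n^2(x)+\sigma_e^2)$ at $x$. We assume that the maximum is attained, so that the algorithm is defined. In probabilistic statements, the choice is assumed measurable.

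### 2.3 Notation and assumptions

Set

$$v_n=\sup_x\sigma_n^2(x),\qquad v_N^*=\inf_{\xi(\Omega)=N}\ \sup_x\sigma_\xi^2(x),\qquad N^*(a)=\inf\{N>0:v_N^*<a\}.$$

Both $v_n$ and $v_N^*$ are positive and nonincreasing. Every algorithm has $v_n\ge v_n^*$. The benchmark is a strong one, since its design may depend on the budget and use fractional weights.

Our standing assumption is that $v_N^*\to0$. Without it, no algorithm can achieve $v_n\to0$. It holds whenever $\phi(\Omega)$ is totally bounded: spread $\xi$ over a finite net and use $\sigma_\xi(x)\le\|\phi(x)-\phi(z)\|+\sigma_\xi(z)$. This covers finite grids and continuous kernels on subsets of compact spaces.

Suppose $\Omega$ is a grid whose prior covariance matrix $K$ is positive definite. The posterior precision matrix is then $K^{-1}+\sigma_e^{-2}\operatorname{diag}(\xi)$, so

$$\frac{\sigma_e^2}{\xi(x)+b}\le\sigma_\xi^2(x)\le\frac{\sigma_e^2}{\xi(x)},\qquad b=\frac{\sigma_e^2}{\lambda_{\min}(K)}.\tag{3}$$

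Bounds of this form also appear in [1]. They show that the main result of [1] is equivalent to the statement $v_n\to0$ on such grids.

## 3 Variance reduction

This section applies to any sequence of queries. Step $i+1$ is called a *variance step* if $\sigma_i^2(x_{i+1})=v_i$.

### 3.1 Relation to low-rank approximation

Call a pair $(r,D)$, with $r\ge0$ and $D>0$, *admissible* if some operator $0\preceq B\preceq\mathrm{Id}$ satisfies

$$\operatorname{tr}B\le D,\qquad \langle\phi(x),(\mathrm{Id}-B)\phi(x)\rangle\le r\quad\text{for all }x.$$

We use two sources of such pairs.

- **Subspaces.** If every $\phi(x)$ lies within distance $\sqrt r$ of a subspace of dimension $d$, then $(r,d)$ is admissible. Take $B$ to be the orthogonal projection.
- **Designs.** If $\xi$ has size $N$ and $\sup_x\sigma_\xi^2(x)\le r$, then $(r,Nr/\sigma_e^2)$ is admissible. Take $B=A_\xi(\mathrm{Id}+A_\xi)^{-1}$, whose trace is $\sigma_e^{-2}\int\sigma_\xi^2\,d\xi$.

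**Lemma 1.** *Let $(r,D)$ be admissible. Let $C$ be the covariance matrix of the GP at $\tau$ points, repetitions allowed, under the prior or any posterior. Its eigenvalues satisfy*

$$\sum_i\min(\lambda_i,s)\le\tau r+sD\qquad(s>0).\tag{4}$$

*If the diagonal entries of $C$ are at most $v$, where $v\ge r$, then*

$$\log\det\Big(\mathrm{Id}+\frac{C}{\sigma_e^2}\Big)\le\tau\log\Big(1+\frac r{\sigma_e^2}\Big)+D\log\Big(1+\frac{\tau(v-r)}{\sigma_e^2D}\Big).\tag{5}$$

Splitting an information gain into a low-rank part and a residual is an idea used in [13]. We need the precise form (5) because its last logarithm contains the current variance in place of the prior variance.

### 3.2 Comparison with the best design

For $\rho>0$, define

$$c(\rho)=(1+\rho)\cdot\Big(1+\frac1\rho\Big)^{\rho}\cdot\frac{(1+\rho)\log(1+\rho)}{\rho}.$$

Each of the three factors is increasing and tends to $1$ as $\rho\to0$. Also $c(1)=8\log2<6$.

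**Theorem 1.** *Suppose that $v_{n'}\le\rho\sigma_e^2$ and that $J\ge1$ of the steps $n'+1,\dots,n$ are variance steps. The other queries may be arbitrary. Then every admissible pair satisfies*

$$v_n\le r+c(\rho)\frac{\sigma_e^2D}{J}.\tag{6}$$

*In particular, for every $N>0$,*

$$v_n\le\Big(1+c(\rho)\frac NJ\Big)v_N^*.\tag{7}$$

The usual argument bounds the information in the whole sample once. We apply (5) to every final segment of the variance steps. This gives a differential inequality in reversed time. If (6) failed, its solution would blow up before reaching the first of these steps.

### 3.3 Counting queries of large variance

**Lemma 2.** *Let $0<s\le\sigma_e$. In any sequence of queries, the number of indices $i$ with $\sigma_i(x_{i+1})\ge s$ is at most*

$$Q(s)=4N^*(s^2/2)\,\log(1+8\bar\sigma^2/s^2).$$

This is a version of the elliptical potential counting argument from linear and kernel bandits (see [20, Ch. 19] and [12]), written in terms of the optimal design.

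## 4 Asymptotic behavior on general domains

### 4.1 Arbitrary observations

We first extend the generic criterion of [1, Lemma 4] to general domains and to finite time.

**Lemma 3.** *Let $l$ be nondecreasing and positive on $(0,\infty)$, and let $u(s)\to u(0)=0$ as $s\to0$. Suppose that an algorithm maximizes an acquisition function $E_n$ such that $E_n(x)\ge l(\sigma_n(x))$ always, and $E_n(x)\le u(\sigma_n(x))$ whenever $\sigma_n(x)$ is below a fixed level $s_1>0$. Given $a>0$, choose $0<s\le\min(s_1,\sigma_e)$ with $u<l(a)$ on $[0,s)$. Then $v_n\le a^2$ for all $n\ge Q(s)$.*

For RMILE with $\epsilon>0$, write $\log_+=\max(\log,0)$ and define

$$z_0=\max\Big\{1,\ 2\beta,\ \sqrt{8\log_+\frac{\bar\sigma|\Omega|}{\gamma\epsilon\sigma_e}}\Big\},\qquad s_0=\sigma_e\min\Big\{1,\frac{\epsilon}{\bar\sigma z_0}\Big\},\qquad n_0=\lfloor Q(s_0)\rfloor .$$

**Lemma 4.** *For every sequence of observations and every $n\ge n_0$, we have $v_n\le s_0^2$ and $E_n=\gamma\sigma_n$ on all of $\Omega$.*

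The Gaussian tail estimate in its proof is adapted from [1, Lemma 5]. Combining Lemma 4 with Theorem 1 gives our main result.

**Theorem 2.** *Run RMILE with $\gamma,\epsilon>0$. For every sequence of observations, every $n>n_0$ and every $N>0$,*

$$v_n^*\le v_n\le\Big(1+c\big(s_0^2/\sigma_e^2\big)\frac{N}{n-n_0}\Big)v_N^* .$$

*In particular, $v_n\le13v_n^*$ for $n>2n_0$. Moreover, uniformly over all sequences of observations,*

$$v_n\le(2+o(1))\,v_n^*.$$

In the cases most used in practice, the factor $2$ can be replaced by $1$.

**Theorem 3.** *Run RMILE with $\gamma,\epsilon>0$. The following statements hold uniformly over all sequences of observations.*

*(a) Let $\Omega$ be a grid of $m$ points with positive definite prior covariance. At every time $n$, the number of queries at each point differs from $n/m$ by at most $\max(n_0,b+1)$. Furthermore, $v_n\sim v_n^*\sim\sigma_e^2m/n$.*

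*(b) Let $\Omega\subset\mathbb R^p$ be bounded with nonempty interior, and let $k_0$ be a squared exponential kernel. Then*

$$v_n\sim v_n^*\sim\frac{\sigma_e^2}{p!\,n}\Big(\frac{\log n}{\log\log n}\Big)^p.$$

*(c) Let $\Omega\subset\mathbb R^p$ be a box of Lebesgue volume $V>0$. Let $k_0(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $S\ge0$ is even and integrable. Suppose that $S(\omega)\sim c_S\|\omega\|^{-2\nu-p}$ at infinity, with $c_S,\nu>0$, as for the Matérn-$\nu$ kernel. Then*

$$v_n\sim v_n^*\sim\int_{\mathbb R^p}\Big(\frac{\|\omega\|^{2\nu+p}}{c_S}+\frac{(2\pi)^pn}{\sigma_e^2V}\Big)^{-1}d\omega ,$$

*which is a constant multiple of $n^{-2\nu/(2\nu+p)}$.*

The integral in (c) is the classical Wiener filtering error for evenly spread observations (compare the equivalent kernel in [19, §7.1]). The theorem says that RMILE attains it at the worst point of the box, boundary included, and that no design does better.

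To compare with the bound $\Gamma_n/n$, recall that $\Gamma_n$ is the supremum of $\frac12\log\det(\mathrm{Id}+K/\sigma_e^2)$ over prior covariance matrices $K$ of $n$ points. Evaluating it on the queries of RMILE gives

$$\Gamma_n\ge\tfrac12\sum_{n_0\le j<n}\log(1+v_j/\sigma_e^2).$$

In cases (a) and (b), $\Gamma_n/n$ is therefore at least of order $v_n\log n$.

### 4.2 Removing the threshold shift

When $\epsilon=0$, the first term of (2) need not vanish with $\sigma_n(x)$. The criterion of [1] no longer applies, and its conclusion can fail for particular observations (Example 2). Random noise restores it.

**Theorem 4.** *Run RMILE with $\gamma>0$ and $\epsilon=0$. Let $y_n=f(x_n)+e_n$, where $f-\mu_0$ is any bounded measurable function. Let the $e_n$ be i.i.d., with a finite second moment and a density that is bounded away from zero on every bounded interval. Then $v_n\to0$ almost surely.*

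On a grid with positive definite prior covariance, every point is thus sampled infinitely often. Gaussian noise of any positive variance is allowed, whether or not that variance equals $\sigma_e^2$.

The reason is that a stalled algorithm keeps predicting a fixed gain in volume. Noise makes the prediction come true with positive frequency, even under a wrong model. This produces arbitrarily long runs of gains, which a domain of finite volume cannot hold.

### 4.3 Accuracy of the reported set

We say that $x$ is *misclassified* if it belongs to exactly one of the reported set and $\{f>t\}$. Write $f_\theta=\mu_0+\langle\theta,\phi(\cdot)\rangle$. On a grid with positive definite prior covariance, every function has this form.

**Theorem 5.** *(a) Run RMILE with $\gamma,\epsilon>0$, breaking ties by a fixed rule that uses only past locations. Let $y_n=f_\theta(x_n)+e_n$, with independent, centered, $R$-sub-Gaussian noise. Fix $F,R,z>0$ and $L>\sqrt2\,(F+\beta+zR/\sigma_e)$. Then*

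$$P(x\text{ is misclassified at time }n)\le e^{-z^2/2}+o(1),$$

*uniformly over $\|\theta\|\le F$ and all $x$ with $|f_\theta(x)-t|\ge L\sqrt{v_n^*}$.*

*(b) Let $\mu_0\equiv t$, and let the noise be i.i.d. $\mathcal N(0,\sigma_e^2)$. For every adaptive algorithm making $n$ queries, there are $\theta$ and $x$ with $\|\theta\|\le1/2$ and $|f_\theta(x)-t|\ge\frac13\sqrt{v_n^*}$ such that $x$ is misclassified with probability at least $1/4$.*

Thus $\sqrt{v_n^*}$ is the minimax resolution for each kernel, and RMILE attains it without a logarithmic factor. The concentration step in (a) follows the fixed-design argument of [11].

## 5 Examples

In the first two examples, $\beta=t=0$, $\sigma_e=1$, and volume is counting measure. Each observation equals the prior mean at the queried point, so $\mu_n=\mu_0$ throughout.

**Example 1: the initial phase can last $\epsilon^{-2}$ steps.** Let $\gamma=0.01$ and $0<\epsilon\le10^{-3}$. Take three points with scalar features $(1,1,\epsilon)$ and prior means $(-\epsilon,9\epsilon,-1)$. Then $I_n^\epsilon=\{2\}$. Suppose that $v_n\ge1/2$.

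- A query at point 3 gives the updated means at points 1 and 2 a predictive standard deviation in $[0.49\epsilon,\epsilon]$. Hence $E_n(3)\ge\Phi(-1/0.49)-\Phi(-9)>0.02$.
- A query at point 1 or 2 gives them a standard deviation $s\ge0.4$. The first term of (2) is then at most $\Phi(9\epsilon/s)-\Phi(\epsilon/s)+\Phi(-1/\epsilon)\le9\epsilon$, and the second is at most $0.01$.

So RMILE keeps querying point 3, and $v_n=1/(1+n\epsilon^2)\ge1/2$ for all $n\le\epsilon^{-2}$. Meanwhile $v_n^*=1/(1+n)$. Here $n_0=O(\epsilon^{-2}\log^2(1/\epsilon))$, so the initial phase in Theorem 2 has the right length up to logarithms.

**Example 2: Theorem 4 needs noise.** Let $\epsilon=0$ and $\gamma<1/2$. Take two independent points with unit prior variances and prior means $(0,1)$. At every step, $E_n(1)=1/2$ and $E_n(2)=\gamma$. Point 2 is never queried.

**Example 3: the factor in (7) cannot be $1$ in general.** Let $Z_0,\dots,Z_{n+1}$ be independent standard normal variables. Let the GP equal $Z_0$ at point $0$ and $(Z_0+Z_i)/\sqrt2$ at the points $i=1,\dots,n+1$. Take $\sigma_e^2=n/2$.

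An unqueried point $i\ge1$ always has the largest variance, so querying $1,\dots,n$ in order gives $n$ variance steps. The posterior precision of $Z_0$ is then $1+n/(n+1)$, so $v_n\to3/4$. Querying point $0$ throughout shows that $v_n^*\le2/3$. With $N=J=n$ and $\rho=2/n$, the limiting factor $2$ in (7) therefore cannot be lowered below $9/8$.

## 6 Conclusions

The exploration guarantee of RMILE holds well beyond finite grids, and it holds at the best possible rate. After an explicit initial phase, the largest posterior variance is within a universal factor of the optimum for every sequence of observations. For the standard kernels, even the leading constant is optimal.

The results have limits. The initial phase is long when $\epsilon$ is tiny, and Example 1 shows that this is unavoidable in the worst case. Our optimality statements concern the worst point of the domain: by Theorem 3(a), RMILE does not eventually concentrate its queries near the threshold. We do not obtain a rate for $\epsilon=0$, and the best limiting factor in (7), between $9/8$ and $2$, remains open.

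## Appendix A: Technical Proofs

In the proofs of Lemmas 1 and 2 and Theorems 1 and 3, we measure variances in units of $\sigma_e^2$, so that $\sigma_e=1$. We use two elementary facts.

First, $\log(1+\lambda)=\int_0^\infty\min(\lambda,s)(1+s)^{-2}\,ds$ for $\lambda\ge0$. For a positive semidefinite matrix $C$, put $M_C(s)=\sum_i\min(\lambda_i(C),s)$. Then

$$\log\det(\mathrm{Id}+C)=\int_0^\infty\frac{M_C(s)}{(1+s)^2}\,ds.\tag{8}$$

Second, let $\mathcal T$ be a finite set of steps later than time $j$, and let $C=[k_j(x_i,x_{i'})]_{i,i'\in\mathcal T}$. Then

$$\sum_{i\in\mathcal T}\log\big(1+\sigma_{i-1}^2(x_i)\big)\le\log\det(\mathrm{Id}+C).\tag{9}$$

Indeed, successive Schur complements give equality if each variance is conditioned only on the first $j$ queries and the earlier members of $\mathcal T$. Conditioning on the other earlier queries can only lower it.

### Proof of Lemma 1

Let $K$ be the prior covariance matrix of the points $z_1,\dots,z_\tau$. Since $C\preceq K$, Weyl's monotonicity theorem gives $M_C\le M_K$.

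The nonzero eigenvalues $\alpha_i$ of $K$ are those of $A=\sum_j\phi(z_j)\otimes\phi(z_j)$. Let $g_i$ be corresponding orthonormal eigenvectors of $A$, and put $b_i=\langle g_i,Bg_i\rangle\in[0,1]$. Then $\min(\alpha_i,s)\le(1-b_i)\alpha_i+b_is$. Summing gives

$$M_K(s)\le\operatorname{tr}\big(A(\mathrm{Id}-B)\big)+s\operatorname{tr}B\le\tau r+sD,$$

which proves (4).

We also have $M_C(s)\le\tau s$ and $M_C(s)\le\operatorname{tr}C\le\tau v$. Considering $s\le r$ and $s>r$ separately,

$$M_C(s)\le\tau\min(r,s)+D\min\big(\tau(v-r)/D,\ s\big).$$

Inserting this in (8) gives (5). ∎

### Proof of Theorem 1

We may assume $v_n>r$. Number the $J$ variance steps backwards, and let $a_\tau$ be the largest variance just before the $\tau$-th from the end. Then

$$r<v_n\le a_1\le\dots\le a_J\le\rho.$$

Let $C$ be the covariance matrix of the last $\tau$ variance queries, under the posterior just before the earliest of them. Its diagonal entries are at most $a_\tau$. By (9) and (5),

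$$\sum_{i\le\tau}\big[\log(1+a_i)-\log(1+r)\big]\le D\log\Big(1+\frac{\tau(a_\tau-r)}D\Big).$$

Put $\kappa=1/(1+\rho)$. Each summand on the left is at least $\kappa(a_i-r)$. Define a continuous function $Y$ on $[0,J]$ by $Y(0)=0$ and

$$Y'(s)=\kappa(a_\tau-r)/D\qquad(\tau-1<s<\tau).$$

The preceding inequality gives $e^{Y(\tau)}-1\le\tau(a_\tau-r)/D$.

Since the $a_\tau$ are nondecreasing, $Y$ is convex. So $e^Y-1$ is convex and vanishes at $0$, and $(e^{Y(s)}-1)/s$ is nondecreasing. For $\tau-1<s<\tau$, it follows that

$$Y'(s)\ge\kappa\,\frac{e^{Y(\tau)}-1}{\tau}\ge\kappa\,\frac{e^{Y(s)}-1}{s}.$$

Equivalently, $\frac{d}{ds}\log(1-e^{-Y(s)})\ge\kappa/s$. Integrating from $s$ to $J$ gives

$$1-e^{-Y(s)}\le(s/J)^\kappa\qquad(0<s\le J).$$

Choose $s=J\,(\rho/(1+\rho))^{1+\rho}$. The right side is then $\rho/(1+\rho)$, so $Y(s)\le\log(1+\rho)$. On the other hand, $Y(s)\ge\kappa s(v_n-r)/D$. Therefore

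$$v_n-r\le\frac DJ(1+\rho)\Big(1+\frac1\rho\Big)^{1+\rho}\log(1+\rho)=c(\rho)\frac DJ.$$

This is (6). The pair $(r,Nr)$ is admissible for every $r>v_N^*$, and letting $r\downarrow v_N^*$ gives (7). ∎

### Proof of Lemma 2

Put $a=s^2\le1$ and take $N>N^*(a/2)$. The pair $(a/2,D)$ with $D=Na/2$ is admissible.

Consider any $\tau\ge1$ steps whose queried variance is at least $a$. Their existence forces $\bar\sigma^2\ge a$. Apply (9) with $j=0$, and (5) with $v=\bar\sigma^2$. Since $\log(1+a)-\log(1+a/2)\ge a/4$, we get

$$\tau a/4\le D\log(1+\tau\bar\sigma^2/D).$$

With $z=\tau/(2N)$ and $h=4\bar\sigma^2/a$, this reads $z\le\log(1+zh)$. Now

$$1+zh\le(1+z/2)(1+2h)\le e^{z/2}(1+2h),$$

so $z\le2\log(1+2h)$. Letting $N\downarrow N^*(a/2)$ gives $\tau\le Q(s)$. ∎

### Proof of Lemma 3

Suppose $v_n>a^2$. At each time $i\le n$, some point has standard deviation above $a$, so $E_i(x_{i+1})\ge l(a)$. By the choice of $s$, this forces $\sigma_i(x_{i+1})\ge s$. Lemma 2 then gives $n+1\le Q(s)$. ∎

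### Proof of Lemma 4

We first show that, at every time $n$,

$$\sigma_n(x)\le s_0\quad\Longrightarrow\quad E_n(x)=\gamma\sigma_n(x).\tag{10}$$

If $\sigma_n(x)=0$, a query at $x$ changes nothing, and the first term of (2) is nonpositive. Otherwise put $z=\epsilon\sigma_e/(\bar\sigma\sigma_n(x))$, so that $z\ge z_0$.

Under the predictive law, a query at $x$ changes the mean at $w$ by a centered normal variable with standard deviation

$$s(w)=\frac{|k_n(w,x)|}{\sqrt{\sigma_n^2(x)+\sigma_e^2}}\le\frac{\bar\sigma\sigma_n(x)}{\sigma_e}=\frac\epsilon z.$$

It lowers the variance at $w$ by $s(w)^2$, and hence the standard deviation by at most $s(w)$. So a point $w\notin I_n^\epsilon$ enters $I_{n+1}$ with probability at most $\Phi(\beta-z)$. Points of $I_n^\epsilon$ contribute nonpositively to the first term of (2).

Using $z\ge2\beta$, the Gaussian tail bound, and the definition of $z_0$, that term is at most

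$$|\Omega|\,\Phi(-z/2)\le\frac{|\Omega|e^{-z^2/8}}{z}\le\frac{\gamma\epsilon\sigma_e}{\bar\sigma z}=\gamma\sigma_n(x).$$

This proves (10).

Now suppose $v_{n_0}>s_0^2$. For every $i\le n_0$ we have $E_i(x_{i+1})\ge\gamma\sqrt{v_i}>\gamma s_0$, so (10) forces $\sigma_i(x_{i+1})>s_0$. This gives $n_0+1>Q(s_0)$ such steps, contradicting Lemma 2. Hence $v_n\le s_0^2$ for $n\ge n_0$, and (10) applies at every point. ∎

### Proof of Theorem 2

By Lemma 4, every step after time $n_0$ is a variance step. The first claim is (7) with $n'=n_0$ and $\rho=s_0^2/\sigma_e^2\le1$. Taking $N=n>2n_0$ and using $c(1)<6$ gives $v_n\le13v_n^*$.

For large $n$, apply Theorem 1 again, with $n'=\lfloor\sqrt n\rfloor$ and $\rho=13v_{n'}^*/\sigma_e^2\to0$. It gives

$$v_n\le r+(1+o(1))\frac{\sigma_e^2D}{n}\tag{11}$$

for every admissible pair. The $o(1)$ term depends neither on the pair nor on the observations. Taking $D=nr/\sigma_e^2$ and letting $r\downarrow v_n^*$ completes the proof. ∎

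### Proof of Theorem 3

**(a)** Let $N_n(x)$ count the queries at $x$ up to time $n$. If $x$ is chosen at a variance step $i+1$, then (3) gives $N_i(x)\le N_i(w)+b$ for every $w$.

If $x$ has not been chosen after time $n_0$, then $N_n(x)\le n_0$. Otherwise, applying this inequality at its most recent query gives $N_n(x)\le N_n(w)+b+1$. So any two counts differ by at most $\max(n_0,b+1)$, and their average is $n/m$.

By (3), $v_n\le(1+o(1))m/n$. Every design of size $n$ gives mass at most $n/m$ to some point, so (3) also gives $v_n^*\ge1/(n/m+b)$.

**(b)** After a translation and a rescaling, the length scale is $1$, and $\Omega$ contains a cube centered at the origin and lies in the ball of radius $R$ about it. We use the features

$$\phi_\alpha(x)=\bar\sigma\,e^{-\|x\|^2/2}\,x^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^p.$$

Let $\mathcal H_q$ be the span of the coordinates of total degree at most $q$. Its dimension is $d_q=\binom{q+p}{p}\sim q^p/p!$. Put $L_n=\log n/\log\log n$ and fix $\eta\in(0,1)$. If $q\sim aL_n$ with $a>0$, Stirling's formula gives $q!=n^{a+o(1)}$, while $C^q=n^{o(1)}$ for any constant $C>0$.

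*Upper bound.* The squared distance from $\phi(x)$ to $\mathcal H_q$ is

$$\bar\sigma^2e^{-\|x\|^2}\sum_{j>q}\frac{\|x\|^{2j}}{j!}\le\frac{\bar\sigma^2R^{2q+2}}{(q+1)!}.$$

For $q=\lfloor(1+\eta)L_n\rfloor$, this is $o(1/n)$. So (11) gives

$$v_n\le\big((1+\eta)^p+o(1)\big)\frac{L_n^p}{p!\,n}.$$

*Lower bound.* For $q\ge1$, a polynomial of degree at most $q$ that is bounded by $1$ on the cube has all its coefficients bounded by $C_1^q$. Here $C_1$ depends only on the cube, as one sees by expanding in products of Chebyshev polynomials. Apply this to $\sum_\alpha\theta_\alpha x^\alpha/\sqrt{\alpha!}$ and use $\alpha!\le q!$. For a constant $C_2$, we obtain

$$\|\theta\|^2\le\Lambda_q\sup_{x\in\Omega}\langle\theta,\phi(x)\rangle^2\quad(\theta\in\mathcal H_q),\qquad\Lambda_q=q!\,C_2^q.$$

Let $\xi$ have size $n$, and put $r=\sup_x\sigma_\xi^2(x)$. Choose a basis $(\theta_i)$ of $\mathcal H_q$ that is orthonormal for the inner product $\langle\cdot,(\mathrm{Id}+A_\xi)\,\cdot\rangle$. Bessel's inequality for this inner product, applied to $(\mathrm{Id}+A_\xi)^{-1}\phi(x)$, gives $\sum_i\langle\theta_i,\phi(x)\rangle^2\le\sigma_\xi^2(x)\le r$. Hence

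$$d_q=\sum_i\|\theta_i\|^2+\int\sum_i\langle\theta_i,\phi\rangle^2\,d\xi\le(d_q\Lambda_q+n)\,r.$$

For $q=\lfloor(1-\eta)L_n\rfloor$ we have $d_q\Lambda_q=o(n)$. So $v_n^*\ge((1-\eta)^p-o(1))L_n^p/(p!\,n)$. Since $v_n^*\le v_n$, letting $\eta\to0$ proves (b).

**(c)** Let $\mathcal H$ be the real Hilbert space of functions $g\in L^2(\mathbb R^p;\mathbb C)$ with $g(-\omega)=\overline{g(\omega)}$. Take $\phi(x)(\omega)=\sqrt{S(\omega)}\,e^{i\omega\cdot x}$. Put

$$\lambda=\frac{V}{(2\pi)^p},\qquad S_\infty(\omega)=c_S\|\omega\|^{-2\nu-p},\qquad a=\frac{2\nu}{2\nu+p}.$$

By scaling, the integral in the statement equals

$$\Psi(n)=\int\frac{S_\infty}{1+nS_\infty/\lambda}\,d\omega=C_0n^{-a},\qquad 0<C_0<\infty.$$

*Step 1: a lower bound for all designs.* For every $g\in\mathcal H$, completing the square gives

$$\sigma_\xi^2(x)\ge2\langle g,\phi(x)\rangle-\|g\|^2-\int\langle g,\phi(w)\rangle^2\,\xi(dw).$$

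Let $\xi$ have size $n$. Take $g=\phi(x)/(1+nS/\lambda)$, and put $T=S/(1+nS/\lambda)$. Then $\langle g,\phi(w)\rangle=h(x-w)$, where $h(x)=\int Te^{i\omega\cdot x}\,d\omega$. Plancherel's theorem gives $\int h^2\,dx=(2\pi)^p\int T^2\,d\omega$. Averaging over $x\in\Omega$ with respect to Lebesgue measure yields

$$\sup_x\sigma_\xi^2(x)\ge2\int T-\int\frac{S}{(1+nS/\lambda)^2}-\frac n\lambda\int T^2=\int T.$$

Rescale $\omega$ by $n^{1/(2\nu+p)}$ and apply Fatou's lemma. This gives

$$v_n^*\ge(1-o(1))\,C_0n^{-a}.\tag{12}$$

*Step 2: admissible pairs.* Fix $\eta>0$. Choose a box $\Omega'$ of volume $V'<(1+\eta)V$ whose interior contains the closure of $\Omega$. Choose a real smooth function $\chi$, supported in the interior of $\Omega'$, that equals $1$ on $\Omega$.

For $\|\omega\|\le W$, expand $\chi(x)e^{i\omega\cdot x}$ in a Fourier series on $\Omega'$. Its coefficient at a lattice frequency $\zeta$ is $\hat\chi(\zeta-\omega)/V'$, and $\hat\chi$ decays faster than any power. Keeping only the frequencies with $\|\zeta\|\le W+\sqrt W$ therefore causes a uniform error $O(W^{-j})$ for every $j$. The number $d(W)$ of frequencies kept is asymptotic to $V'(2\pi)^{-p}\operatorname{vol}\{\|\omega\|\le W\}$.

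In $\phi(x)$, replace $e^{i\omega\cdot x}$ by this truncated series for $\|\omega\|\le W$, and by zero otherwise. The result is an $\mathcal H$-valued trigonometric polynomial in $x$ with a symmetric set of $d(W)$ frequencies. Its values span a subspace of dimension at most $d(W)$. For $x\in\Omega$, its squared distance from $\phi(x)$ is at most $\int_{\|\omega\|>W}S+O(W^{-2j})$.

Take $j>\nu$. For all $W$ at least some $W_0$, the following pair is then admissible:

$$r=(1+\eta)\int_{\|\omega\|>W}S_\infty\,d\omega,\qquad D=(1+\eta)\,\lambda\operatorname{vol}\{\|\omega\|\le W\}.$$

*Step 3: the information in any $n$ points.* Let $K$ be their prior covariance matrix. Given $s>0$, define $W$ by $nc_SW^{-2\nu-p}=\lambda s$. There is a constant $c_1>0$ such that $W\ge W_0$ whenever $s\le c_1n$. For these $s$, (4) gives

$$M_K(s)\le(1+\eta)\int\min(nS_\infty,\lambda s)\,d\omega.$$

For $s>c_1n$ we use $M_K(s)\le n\bar\sigma^2$, which contributes $O(1)$ to (8). Therefore

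$$\log\det(\mathrm{Id}+K)\le(1+\eta)\,\lambda\int\log\Big(1+\frac{nS_\infty}\lambda\Big)d\omega+O(1)=(1+\eta)\int_0^n\Psi(u)\,du+O(1).$$

Since $\eta$ is arbitrary, (9) and Lemma 4 yield

$$\sum_{n_0\le j<n}\log(1+v_j)\le(1+o(1))\frac{C_0n^{1-a}}{1-a}.$$

*Step 4: the final variance.* Fix $\vartheta\in(0,1)$. In the last sum, bound the terms with $j<\vartheta n$ from below by (12), and the others by $\log(1+v_n)$. This gives

$$\limsup_{n\to\infty}\ n^a\log(1+v_n)\le C_0\,\frac{1-\vartheta^{1-a}}{(1-a)(1-\vartheta)},$$

uniformly over the observations. The right side tends to $C_0$ as $\vartheta\to1$. Together with (12), this proves (c). ∎

### Proof of Theorem 4

Fix $a\in(0,\sigma_e]$, and let $G$ be the event that $v_n>a^2$ for all $n$. It suffices to prove that $P(G)=0$.

Let $\mathcal F_i$ be generated by the first $i$ queries and observations together with $x_{i+1}$. Put

$$m_i=\mu_i(x_{i+1})-\mu_0(x_{i+1}),\qquad\tilde y_i=y_i-\mu_0(x_i).$$

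Call step $i+1$ a *rise* if $|I_{i+1}|\ge|I_i|+\gamma a/2$. Call it *$R$-regular* if $v_i>a^2$, it is not a variance step, and $|m_i|\le R$. Regularity is $\mathcal F_i$-measurable.

*Step 1: most steps are regular on $G$.* Let $K$ be the prior covariance matrix of the first $n$ queries. Factoring a Gaussian density into conditionals gives the algebraic identity

$$\sum_{i<n}\frac{(\tilde y_{i+1}-m_i)^2}{\sigma_i^2(x_{i+1})+\sigma_e^2}=\tilde y^\top(K+\sigma_e^2\mathrm{Id})^{-1}\tilde y,$$

whose right side is at most $\sigma_e^{-2}\sum_{i\le n}\tilde y_i^2$. Hence

$$\sum_{i<n}m_i^2\le2\Big(2+\frac{\bar\sigma^2}{\sigma_e^2}\Big)\sum_{i\le n}\tilde y_i^2.$$

Since $f-\mu_0$ is bounded, the strong law for $(e_i^2)$ gives a deterministic constant $C_1$ with $\limsup n^{-1}\sum_{i<n}m_i^2\le C_1$ almost surely. On $G$, Lemma 2 allows at most $Q(a)$ variance steps. So, almost surely on $G$, the steps that are not $R$-regular have upper density at most $C_1/R^2$.

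*Step 2: a regular step is a rise with conditional probability at least some $\pi(R)>0$.* At a regular step,

$$E_i(x_{i+1})\ge\gamma\sqrt{v_i}>\gamma\sigma_i(x_{i+1}).$$

So the first term of (2) is at least $\gamma a$. The gain $|I_{i+1}|-|I_i|$ never exceeds $|\Omega|$. The set $U$ of values of $\tilde y_{i+1}$ that cause a rise therefore has predictive probability at least $2q$, where $q=\gamma a/(4|\Omega|)$.

The predictive law is normal, with mean in $[-R,R]$ and variance in $[\sigma_e^2,\sigma_e^2+\bar\sigma^2]$. Choose a deterministic $R'$ such that every such law gives mass at most $q$ to the complement of $[-R',R']$. The predictive density is at most $1/\sigma_e$, so $U\cap[-R',R']$ has Lebesgue measure at least $q\sigma_e$.

By the assumptions on $f$ and the noise, the true conditional density of $\tilde y_{i+1}$ is bounded below on $[-R',R']$ by a positive deterministic constant. This proves the claim.

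*Step 3: runs of rises.* Let $U_j(i)$ be the indicator that steps $i-j+1,\dots,i$ are all rises, with $U_0\equiv1$ and $U_j(i)=0$ for $i<j$. We show by induction that there are constants $d_j>0$ such that

$$\liminf_{n\to\infty}\frac1n\sum_{i<n}U_j(i)\ge d_j\quad\text{almost surely on }G.$$

Take $d_0=1$. Given $d_j$, choose $R$ with $C_1/R^2\le d_j/2$. By Step 2,

$$\mathbb E[U_{j+1}(i+1)\mid\mathcal F_i]\ge\pi(R)\,U_j(i)\,\mathbf 1\{\text{step }i+1\text{ is }R\text{-regular}\}.$$

By Step 1, the averages of the right side have lower limit at least $\pi(R)d_j/2$, almost surely on $G$. The strong law for bounded martingale differences then gives the claim with $d_{j+1}=\pi(R)d_j/2$.

However, $U_j\equiv0$ as soon as $j\gamma a/2>|\Omega|$. Hence $P(G)=0$. ∎

### Proof of Theorem 5

**(a)** By Theorem 2, $v_n\le\bar v_n$ for a deterministic sequence $\bar v_n=(2+o(1))v_n^*$. Formula (1) gives

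$$\mu_n(x)-f_\theta(x)=-\langle\phi(x),(\mathrm{Id}+A_n)^{-1}\theta\rangle+\sigma_e^{-2}\sum_{i\le n_0}k_n(x,x_i)e_i+\sigma_e^{-2}\sum_{n_0<i\le n}k_n(x,x_i)e_i.$$

The first term is at most $F\sqrt{\bar v_n}$ in absolute value. The second is at most $\sigma_e^{-2}\bar v_n\sum_{i\le n_0}|e_i|$ in absolute value. For fixed $\eta>0$, this exceeds $\eta\sqrt{\bar v_n}$ with probability $o(1)$, uniformly in $x$ and $\theta$.

By Lemma 4 and the tie-breaking rule, all query locations are determined by the first $n_0$ observations. Conditionally on these observations, the third term is sub-Gaussian with variance proxy at most

$$R^2\sigma_e^{-4}\sum_{i\le n}k_n(x,x_i)^2=\frac{R^2}{\sigma_e^2}\big\langle\phi(x),A_n(\mathrm{Id}+A_n)^{-2}\phi(x)\big\rangle\le\frac{R^2\bar v_n}{\sigma_e^2}.$$

So it reaches $zR\sqrt{\bar v_n}/\sigma_e$ in a prescribed direction with probability at most $e^{-z^2/2}$.

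Misclassifying $x$ requires an error of at least $|f_\theta(x)-t|-\beta\sqrt{\bar v_n}$ in the direction of the threshold. For small $\eta$ and large $n$,

$$L\sqrt{v_n^*}>\big(F+\beta+\eta+zR/\sigma_e\big)\sqrt{\bar v_n}.$$

The claim follows.

**(b)** We use a standard change of measure. Let $P_\theta$ be the law of the experiment under $f_\theta$. Let $\xi$ be the expected counting measure of the queries under $P_0$, which is a design of size $n$. Choose $x$ with $\sigma_\xi(x)\ge\frac23\sqrt{v_n^*}$, and put

$$\theta_0=\frac{(\mathrm{Id}+A_\xi)^{-1}\phi(x)}{2\sigma_\xi(x)}.$$

Then

$$\|\theta_0\|^2+\langle\theta_0,A_\xi\theta_0\rangle=\tfrac14,\qquad\langle\theta_0,\phi(x)\rangle=\tfrac12\sigma_\xi(x)\ge\tfrac13\sqrt{v_n^*}.$$

The chain rule for relative entropy gives $\mathrm{KL}(P_0\|P_{\pm\theta_0})=\frac12\langle\theta_0,A_\xi\theta_0\rangle\le\frac18$. By Pinsker's inequality, both laws $P_{\pm\theta_0}$ are within total variation distance $1/4$ of $P_0$.

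Under $P_0$, one of the two labels for $x$ has probability at least $1/2$. Choose $\theta\in\{\theta_0,-\theta_0\}$ so that this label is wrong. Under $P_\theta$, it is still reported with probability at least $1/4$. ∎
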